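\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Jout}{J^{\rm out}}

\begin{document}

\title{The exclusive queueing process with deterministic hopping\\
as a saturated queue at a random time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Arita and Schadschneider \cite{RefAS1,RefAS2} determined the long-time
behavior of the mean particle number $\langle N_t\rangle$ and the mean
length $\langle L_t\rangle$ of the exclusive queueing process with
parallel update, deterministic hopping ($p=1$) and an empty initial
state. We give a short probabilistic proof of their result, for all
arrival and service probabilities. A time step appends one letter to
the configuration and, if nobody arrives, deletes a block at its other
end. Consequently the queue at any fixed time is distributed as a
saturated queue (arrival probability one) observed at an independent
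random time, the maximum of a random walk. The convergent and divergent
phases then follow from the gambler's ruin formula, and the critical
line from the central limit theorem. The proof needs no matrix product,
generating function or singularity analysis.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In classical queueing theory a waiting line is described by the number
of its customers. A line of pedestrians also has a length, and the two
differ because the gap left by a served customer takes time to travel
to the back. The exclusive queueing process (EQP) \cite{RefA,RefY}
accounts for this by letting the customers move as in the totally
asymmetric simple exclusion process (TASEP). Its stationary state for
parallel update and hopping probability $p$ was found in \cite{RefAY}.

The time dependence was first studied by Arita and Schadschneider
\cite{RefAS1}, by heuristics and simulations for $p<1$ and exactly for
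$p=1$. Their exact result is that, from an empty start, the mean
particle number $\langle N_t\rangle$ and the mean length
$\langle L_t\rangle$ converge, grow like $\sqrt t$, or grow linearly,
with explicit constants. They solved two separate systems of master
equations by generating functions and examined the singularities. A
shorter derivation followed in \cite{RefAS2} (see also the review
\cite{RefAS3}), and it is the simplest one known to us. There a
factorization ansatz is inserted into the master equation for the
configurations and expressed by $2\times2$ matrices. The generating
function for the length is taken over from \cite{RefAS1}, the one for
the particle number is computed from the matrices, and the asymptotics
are again obtained from the singularities.

In this paper we prove the same result, for $p=1$ and an empty start,
without solving a master equation. The main point is that a
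\emph{saturated} queue, in which a customer arrives at every step,
writes out a sequence of independent blocks, and a missed arrival
deletes the first of them. What remains has the same law as the
original sequence. This gives the factorized state of \cite{RefAS2}
with no ansatz to verify. Counting holes then reduces
$\langle N_t\rangle$ to $\langle L_t\rangle$, which is the mean maximum
of a random walk.

Several ingredients have appeared before. The absence of adjacent
holes, their leftward motion and the random walk equation for the
length are in \cite{RefAS1}. The decomposition into blocks is in
\cite{RefAS2}, whose master equation contains our update rule
implicitly. Families of measures whose index performs a random walk are
familiar from shocks in exclusion processes \cite{RefPS,RefBS,RefBFKR}
and are instances of intertwining \cite{RefRP}. An exact domain wall
theory for the deterministic TASEP of fixed length is given in
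\cite{RefCHA}. The passage from a reflected walk to a maximum is due to
Lindley \cite{RefLi}, and the random walk arguments are classical
\cite{RefF}. We prove what we need, assuming only the standard limit
theorems of probability.

Section~\ref{model} defines the model and states the result.
Section~\ref{picture} compares the EQP with the saturated queue, and
Sec.~\ref{asym} completes the proof. We conclude in
Sec.~\ref{conclusion}. The exact generating functions of
\cite{RefAS1,RefAS2}, which the proof does not use, are recovered in
App.~\ref{gf}.

\section{Model}\label{model}

The sites are numbered $1,2,\dots$ from right to left, and each holds
at most one particle. The length $L$ is the position of the leftmost
particle, with $L=0$ for the empty chain. A configuration is a word
$\tau=\tau_L\cdots\tau_1$ beginning with $\tau_L=1$, or the empty word
$\emptyset$. Here 1 stands for a particle and 0 for a hole.

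We set $p=1$ throughout. In one time step three kinds of moves are
made, independently and all on the basis of the old configuration. A
new particle arrives at site $L+1$ with probability $\alpha$. Every
particle at a site $j\ge2$ hops to $j-1$ if that site is empty. A
particle at site 1 leaves with probability $\beta$.

Let $N_t$ and $L_t$ be the particle number and the length at time $t$.
Conservation of particles gives
\begin{align}\label{cont}
 \langle N_{t+1}\rangle-\langle N_t\rangle=\alpha-\Jout_t,
\end{align}
where the outflow $\Jout_t\in[0,1]$ is $\beta$ times the probability
that site 1 is occupied at time $t$. We write
\begin{gather}
 \gamma=(1-\alpha)(1-\beta),\qquad \delta=(1-\alpha)\beta,\\
 \alpha_c=\frac{\beta}{1+\beta},\qquad
 V=\alpha-\delta=(1+\beta)(\alpha-\alpha_c).
\end{gather}

The theorem to be proved is the following. \emph{Let $p=1$ and
$\alpha,\beta\in[0,1]$, and start from $\emptyset$. As $t\to\infty$,
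in the convergent phase $\alpha<\alpha_c$,}
\begin{align}\label{conv}
 \langle N_t\rangle\to\frac{\alpha(1-\alpha)}{\beta-\alpha-\alpha\beta},
 \qquad
 \langle L_t\rangle\to\frac{\alpha}{\beta-\alpha-\alpha\beta}.
\end{align}
\emph{In the divergent phase $\alpha>\alpha_c$,}
\begin{align}\label{div}
\begin{split}
 \langle N_t\rangle&=(\alpha-\alpha_c)t+O(1),\\
 \langle L_t\rangle&=(\alpha-\beta+\alpha\beta)t+O(1).
\end{split}
\end{align}
\emph{On the critical line $\alpha=\alpha_c$,}
\begin{align}\label{crit}
\begin{split}
 \langle N_t\rangle&=2\sqrt{\frac{\beta t}{\pi(1+\beta)^3}}+o(\sqrt t),\\
 \langle L_t\rangle&=2\sqrt{\frac{\beta t}{\pi(1+\beta)}}+o(\sqrt t).
\end{split}
\end{align}
This is the result of Sec.~IV of \cite{RefAS1}, where the remainders in
\eqref{div} are stated as $o(t)$.

\section{Saturated queue and random walk picture}\label{picture}

\subsection{One Time Step}

A configuration not containing 00 splits uniquely into \emph{blocks} 1
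and 10. We claim that a time step acts on such a configuration by two
successive operations:
\begin{itemize}
\item[(i)] Append a letter on the right. After a 1, the new letter is 0
with probability $\beta$ and 1 otherwise. After a 0, or if the word is
empty, it is 1.
\item[(ii)] If no particle arrives, delete the leftmost block.
\end{itemize}
For example, when the particle at site 1 leaves, $1011$ becomes $10110$
with an arrival and $110$ without one.

Suppose first that a particle arrives. The case $\emptyset\to1$ is
clear, so let $L\ge1$. The new configuration $\tau'$ satisfies
\begin{align}
 \tau'_{j+1}=\tau_j\qquad(1\le j\le L).
\end{align}
For $j=L$ this is the arrival. For $j<L$ the pair $\tau_{j+1}\tau_j$ is
10, 11 or 01. In the first case the particle at $j+1$ hops away, and in
the second it is blocked. In the third, site $j+2$ is occupied and its
particle hops to $j+1$. Thus $\tau'$ is $\tau$ followed by one letter
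$\tau'_1$. This letter obeys (i), since an occupied site 1 is vacated
with probability $\beta$ and an empty one is filled from site 2.

If no particle arrives, the other moves are unchanged, so only the
leftmost 1 of $\tau'$ is missing. A hole next to it then lies outside
the queue and is dropped as well, which is (ii). Neither operation
creates 00, so the rule applies at all times.

\subsection{Distribution at Time $t$}

Repeating (i) forever, starting from $\emptyset$, writes an infinite
random word $\omega$ from left to right. Let $\omega[n]$ consist of its
first $n$ letters, and let $\mu_n$ be the law of $\omega[n]$. This is
the law of the saturated queue ($\alpha=1$) at time $n$. By (i), the
blocks of $\omega$ are independent, each being 10 with probability
$\beta$ and 1 otherwise. Hence the word $\omega'$ that follows the
first block has the same law as $\omega$, and is independent of the
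length $b\in\{1,2\}$ of that block.

Now apply one step of the EQP, with arbitrary $\alpha$, to a
configuration with law $\mu_n$. After (i) it is distributed as
$\omega[n+1]$. With probability $1-\alpha$, independently, (ii) turns
this word into
\begin{align}
 \omega'[\max(n+1-b,0)].
\end{align}
Since $\omega'$ is independent of $b$, the step maps
\begin{align}\label{key}
 \mu_n\ \longmapsto\
 \alpha\mu_{n+1}+\gamma\mu_n+\delta\mu_{\max(n-1,0)}.
\end{align}

Let $X_t=\xi_1+\dots+\xi_t$, $X_0=0$, be a random walk independent of
$\omega$, with steps $1,0,-1$ of probabilities $\alpha,\gamma,\delta$.
Its drift is $V$. By \eqref{key} and induction on $t$, the
configuration at time $t$ has the law of $\omega[W_t]$, where $W_0=0$
and $W_t=\max(W_{t-1}+\xi_t,0)$. Iterating this recursion gives
\begin{align}\label{W}
 W_t=\max_{0\le s\le t}(X_t-X_s).
\end{align}
Reversing the order of $\xi_1,\dots,\xi_t$ shows that $W_t$ has the law
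of $M_t=\max_{0\le s\le t}X_s$. Therefore, for each fixed $t$,
\begin{align}\label{law}
 \text{configuration at time $t$}\ \overset{\rm law}{=}\ \omega[M_t].
\end{align}
In particular
$\langle L_t\rangle=\langle W_t\rangle=\langle M_t\rangle$. Since $M_t$
never decreases, $\langle N_t\rangle$ and $\langle L_t\rangle$ are
nondecreasing in $t$.

\section{Asymptotic behaviors}\label{asym}

We begin by expressing the particle number through the length. The
first letter of $\omega$ is 1, and the probability that letter $k+1$ is
0 equals $\beta$ times the probability that letter $k$ is 1. Summing
over $1\le k<n$, we see that the mean number of holes in $\omega[n]$ is
$\beta$ times the mean number of its particles outside site 1. By
\eqref{law} this gives
$\langle L_t\rangle-\langle N_t\rangle=\beta\langle N_t\rangle-\Jout_t$,
that is,
\begin{align}\label{NL}
 (1+\beta)\langle N_t\rangle=\langle L_t\rangle+\Jout_t.
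\end{align}

\subsection{Convergent Phase}

Here $\alpha<\delta$. The gambler's ruin formula states that
\begin{align}\label{ruin}
 \Prob\Big[\sup_t X_t\ge k\Big]=(\alpha/\delta)^k\qquad(k\ge1).
\end{align}
(This is trivial for $\alpha=0$. Otherwise $(\delta/\alpha)^{X_t}$,
stopped when $X_t$ reaches $k$, is a bounded martingale of mean 1. Its
limit is $(\delta/\alpha)^k$ if $k$ is reached, and 0 if not, because
$X_t\to-\infty$ almost surely.) By monotone convergence,
\begin{align}\label{Mlim}
 \langle L_t\rangle=\langle M_t\rangle\to
 \sum_{k\ge1}\Big(\frac\alpha\delta\Big)^k=\frac{\alpha}{\delta-\alpha}.
\end{align}
The sequence $\langle N_t\rangle\le\langle L_t\rangle$ is thus bounded
as well as nondecreasing. Its increments tend to zero, so
$\Jout_t\to\alpha$ by \eqref{cont}. Now \eqref{NL} yields
\begin{align}
 \langle N_t\rangle\to
 \frac1{1+\beta}\Big(\frac{\alpha}{\delta-\alpha}+\alpha\Big)
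 =\frac{\alpha(1-\alpha)}{\delta-\alpha},
\end{align}
which proves \eqref{conv}.

\subsection{Divergent Phase}

Here $\alpha>\delta$. The limit of the mean maximum in \eqref{Mlim}
applies to the walk $-X_t$, with $\alpha$ and $\delta$ exchanged. Hence
\eqref{W} gives
\begin{align}
 \langle L_t\rangle-Vt=\Big\langle\max_{0\le s\le t}(-X_s)\Big\rangle
 \to\frac{\delta}{\alpha-\delta}.
\end{align}
Together with \eqref{NL} and $0\le\Jout_t\le1$, this proves
\eqref{div}.

\subsection{Critical Line}

Here $\alpha=\delta$, so the steps are symmetric with variance
$2\alpha$. Fold the walk about $-\frac12$. The process
$|X_t+\frac12|-\frac12$ starts at 0 and moves up or down with
probability $\alpha$ each, except that the downward step from 0 is
suppressed. It therefore has the law of $W_t$, and
\begin{align}
 \langle L_t\rangle=\langle|X_t|\rangle+O(1).
\end{align}
By the central limit theorem, $X_t/\sqrt t$ converges in law to
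$\sqrt{2\alpha}\,G$ with $G$ standard normal. Its second moment is
$2\alpha$ for all $t\ge1$, so it is uniformly integrable, and
\begin{align}
 \frac{\langle L_t\rangle}{\sqrt t}\to
 \sqrt{2\alpha}\,\langle|G|\rangle=2\sqrt{\frac\alpha\pi}.
\end{align}
Inserting $\alpha=\beta/(1+\beta)$ and using \eqref{NL} gives
\eqref{crit}. This completes the proof.

\section{Conclusion}\label{conclusion}

For $p=1$ and an empty start, the parallel-update EQP at time $t$ is
distributed as a saturated queue at time $M_t$. The arrival probability
enters only through this random time, and the transition at $\alpha_c$
is the change of sign of the drift of $X_t$. One geometric series
settles both phases, and the identity \eqref{NL} replaces the separate
calculation for the particle number. Since we work directly at time
$t$, no theorem is needed to pass from a generating function to its
coefficients.

The argument depends on every hole moving left at every step. This
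fails for $p<1$, and we make no claim about the domain wall predictions
of \cite{RefAS1} in that case.

\appendix

\section{Generating Functions}\label{gf}

We show that \eqref{law} also yields the exact distributions of $L_t$
and $N_t$. Let $0<\alpha<1$, $0<\beta\le1$ and $0<z<1$. Let $T_k$ be
the first time at which $X_t=k$, and put $\Lambda=\langle
z^{T_1}\rangle$, with $z^\infty=0$. The walk cannot skip a level, so
$\langle z^{T_k}\rangle=\Lambda^k$ for $k\ge1$ by the strong Markov
property. Conditioning on the first step gives
\begin{align}\label{quad}
 \Lambda=z(\alpha+\gamma\Lambda+\delta\Lambda^2).
\end{align}
The only root in $[0,1]$ is
\begin{align}\label{Lambda}
 \Lambda=\frac{1-\gamma z-r}{2\delta z},\quad
 r=\sqrt{(1-\gamma z)^2-4\alpha\delta z^2}.
\end{align}
Since $M_t\ge k$ if and only if $T_k\le t$,
\begin{align}\label{gfL}
 \sum_{t\ge0}z^t\,\Prob[L_t\ge k]=\frac{\Lambda^k}{1-z}.
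\end{align}
The word $\omega[M_t]$ has at least $m$ particles if and only if
$M_t\ge1+b_1+\dots+b_{m-1}$, where the $b_i$ are the block lengths of
$\omega$. Averaging \eqref{gfL} over these gives
\begin{align}\label{gfN}
 \sum_{t\ge0}z^t\,\Prob[N_t\ge m]
 =\frac{\Lambda\,[(1-\beta)\Lambda+\beta\Lambda^2]^{m-1}}{1-z}.
\end{align}
Summing over $k\ge1$ and $m\ge1$, respectively, we obtain
\begin{align}
\begin{split}
 \sum_{t\ge0}z^t\langle L_t\rangle
 &=\frac{\Lambda}{(1-z)(1-\Lambda)}\\
 &=\frac{(1+V)z-1+r}{2(1-z)^2},
\end{split}\\
\begin{split}
 \sum_{t\ge0}z^t\langle N_t\rangle
 &=\frac{\Lambda}{(1-z)(1-\Lambda)(1+\beta\Lambda)}\\
 &=\frac{z(2\alpha-1+\gamma z+r)}{2(1-z)^2(1+\beta z)}.
\end{split}
\end{align}
In each case the first form is that of \cite{RefAS2} and the second is
that of \cite{RefAS1}. To pass between them, use \eqref{Lambda} and the
following two rearrangements of \eqref{quad}:
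\begin{align}
 \frac{\Lambda}{1-\Lambda}=\frac{z(\alpha-\delta\Lambda)}{1-z},
 \qquad
 \frac{\alpha-\delta\Lambda}{1+\beta\Lambda}
 =\frac{\alpha-\delta z\Lambda}{1+\beta z}.
\end{align}

\end{document}
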